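\documentclass[12pt]{amsart}
\usepackage{geometry,amssymb,amsmath,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Solve}{Solve}

\begin{document}

\title[Superlinear backtracking for randomly tilted objectives]{A backtracking strategy with optimal superlinear rate for randomly tilted composite objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimisation over $\R^d$ of $f+g-\langle\xi,\cdot\rangle$, where $f$ is convex with Lipschitz gradient, $g$ is convex, $f+g$ is strongly convex or has bounded domain, and $\xi$ is non-degenerate Gaussian noise. We give a randomised backtracking method which needs none of the constants of the problem. As $\eps\to0$, it finds a subgradient of norm at most $\eps$ within $(2+o(1))\log(1/\eps)/\log\log(1/\eps)$ gradient and proximal evaluations in expectation. No method improves the constant $2$, even for strongly convex functions of one variable. With another schedule, the expected cost is at most $\log_2(1/\eps)$ plus a polynomial in the dimension and the problem parameters. No second-order regularity is assumed. The polynomial is large, so the gain over accelerated methods concerns very high accuracy.
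\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Accelerated first-order methods, from Nesterov's scheme \cite{Nes83} to FISTA \cite{BT}, are the standard tools for the composite problem
\begin{equation}\label{eq:composite}
\min_{x\in\R^d}\ \{F(x)=f(x)+g(x)\},
\end{equation}
where $f$ is convex with $L$-Lipschitz gradient and $g$ is convex with a computable proximal map. When the two terms have total strong convexity $\mu>0$, the variant GFISTA of \cite{CP} reaches accuracy $\eps$ in $O(\sqrt{1+L/\mu}\,\log(1/\eps))$ iterations. Global constants are often pessimistic. Calatroni and Chambolle \cite{CC} therefore combined GFISTA with a backtracking rule that moves the step size in both directions, and obtained a rate governed by an \emph{average of local estimates}. They also noticed, on a random elastic net, that an objective may have more strong convexity than its formula shows. Their paper ends by asking for a method that adapts fully to local smoothness and local convexity.

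Parameter-free accelerated methods are now available \cite{ACDLR,JTZ,KVDG}, and the exact dimension-free worst-case rate is known for strongly convex composite problems \cite{UTDT}. For strongly convex objectives, all these results bound the cost by a \emph{product}: a conditioning factor times $\log(1/\eps)$. In the worst case this form is unavoidable, even in a fixed dimension. For deterministic methods and large $L/\mu$, the factor is of order $\min\{d,\sqrt{L/\mu}\}$ up to a logarithm \cite[Chapter 7]{NY}. The curvature near the minimiser may change at every scale, so that local estimates keep becoming obsolete. Explicit superlinear rates for quasi-Newton methods \cite{RN,JJM} exclude this by assuming regularity of the Hessian.

The problems that motivate \cite{CC}, however, have noisy data. In a denoising model with fidelity term $\frac12\|x-\bar x-\xi\|^2$, the noise $\xi$ adds the linear term $-\langle\xi,x\rangle$ to the objective. This suggests asking how much local adaptation can gain for
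\begin{equation}\label{eq:tilted}
\min_{x\in\R^d}\ \{F_\xi(x)=F(x)-\langle\xi,x\rangle\},\qquad \xi\sim\mathcal N(0,\sigma^2I),
\end{equation}
where $F$ is arbitrary but fixed before $\xi$ is drawn. This is a smoothed analysis in the sense of Spielman and Teng \cite{ST}.

\subsection*{Contribution}
We determine the leading term, as $\eps\to0$, of the oracle complexity of \eqref{eq:tilted}. Call $x$ an \emph{$\eps$-solution} if $\dist(0,\partial F_\xi(x))\le\eps$. Suppose that $\sigma>0$ and that $F$ is strongly convex or has bounded domain. We construct a randomised method that finds an $\eps$-solution with an expected number of oracle calls at most
\begin{equation}\label{eq:law}
(2+o(1))\,\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\end{equation}
Almost surely, its objective error after $k$ calls is at most $k^{-(1-o(1))k}$. The dimension, the conditioning and the noise level affect only the $o(1)$ terms. With a different schedule the method needs, for every $\eps\in(0,1)$, at most
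\begin{equation}\label{eq:additive}
\log_2(1/\eps)+P
\end{equation}
calls in expectation, so that the product becomes a sum (Corollary \ref{cor:rates}). The term $P$ is polynomial in $d$, $L$, a logarithmic scale parameter, and either $1/\mu$ or $R/\sigma$, where $R$ is the radius of the domain. The method is not given $L$, $\mu$, $R$ or $\sigma$.

We also prove that \eqref{eq:law} is optimal, including the constant $2$ (Theorem \ref{thm:lower}). The lower bound holds for smooth strongly convex functions with any condition number larger than one, in every dimension, and for randomised methods that may evaluate Hessians.

The method backtracks on a matrix rather than on a step size. It keeps a linear model of the map from the data to the solution, tests the model with one randomly perturbed step per iteration, and rebuilds it with FISTA when the test fails. Around a random tilt, the mean squared errors of suitable linear models are summable over all scales. Hence the test rarely fails.

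These are complexity results. The method stores a $d\times d$ matrix and $P$ has high degree, so we claim no advantage at the sizes and accuracies usual in imaging.

\subsection*{Organisation of the paper}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:fista} describes the FISTA routine used after a failed test. Section \ref{sec:back} contains the backtracking strategy and its rates, and Section \ref{sec:lower} the lower bound. Examples and open questions follow in Sections \ref{sec:examples} and \ref{sec:concl}. Three lemmas on Gaussian measures are proved in the Appendix.

\subsection*{Remark}
That almost every tilt is well behaved is classical. It follows from the theorems of Rademacher and Alexandrov, and more is known for semi-algebraic problems \cite{DIL}. Such statements, like the local theory of semismooth Newton methods \cite{QS}, give no complexity bound that is uniform in $F$. Earlier smoothed analyses of first-order methods obtain linear rates by perturbing a payoff matrix \cite{AS} or by adding a random quadratic \cite{CoCa}. Average-case root finding \cite{NRW} draws the whole function from a prior on smoother functions. We know of no earlier bound of the form \eqref{eq:law} or \eqref{eq:additive} for \eqref{eq:tilted}.

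Several ingredients are borrowed. The iteration is a randomised chord method \cite{Kel} for Robinson's normal map \cite{Rob}, and updating a matrix only after failed trial steps appears in \cite{JJM}. Lemma \ref{lem:square} is a Gaussian version of Dorronsoro's theorem \cite{Dor}, in the spirit of the heat flow proof of Hyt\"onen and Naor \cite{HN}. We use the standard count of martingale jumps (see \cite{PX}). Lemma \ref{lem:growth} is the contact set argument behind Jensen's lemma \cite[Lemma A.3]{CIL}.

\section{Preliminaries and notation}\label{sec:prelim}

Let $f:\R^d\to\R$ be convex with $L$-Lipschitz gradient, and let $g:\R^d\to\R\cup\{+\infty\}$ be proper, convex and l.s.c. We write $F_p=F-\langle p,\cdot\rangle$ and assume one of the following:
\begin{itemize}
\item[(A)] $F$ is $\mu$-strongly convex for some $\mu>0$;
\item[(B)] the domain of $g$ lies in a ball of radius $R$.
\end{itemize}
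An \emph{oracle call} consists of one evaluation of $\prox_{\tau g}$, for a chosen $\tau>0$, followed by one evaluation of $f-\langle\xi,\cdot\rangle$ and its gradient. The vector $\xi$ itself need not be known. Matrices carry the Frobenius norm, and $C$ denotes an absolute constant that may change from line to line.

The \emph{normal map} is
\begin{equation}\label{eq:normal}
G(w):=\nabla f(x)+w-x\in\partial F(x),\qquad x:=\prox_g(w).
\end{equation}
It is Lipschitz with constant $K:=L+2$, and one oracle call gives $G_\xi(w):=G(w)-\xi$. Under (A) or (B), each $F_p$ has a minimiser $x_p$. The point $w_p:=x_p+p-\nabla f(x_p)$ satisfies $\prox_g(w_p)=x_p$ and $G(w_p)=p$.

Let $\kappa(p)$ be the smallest number $\kappa\ge1$ such that
\begin{equation}\label{eq:eb}
\|w-w_p\|\le\kappa\,\|G(w)-p\|\qquad\text{for all }w\in\R^d,
\end{equation}
with $\kappa(p)=\infty$ if there is none. If $\kappa(p)<\infty$, then $w_p$ and $x_p$ are unique. In that case nonexpansiveness of $\prox_g$ and convexity give, for $x=\prox_g(w)$,
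\begin{equation}\label{eq:errors}
\|x-x_p\|\le\kappa(p)\|G(w)-p\|,\qquad F_p(x)-F_p(x_p)\le\kappa(p)\|G(w)-p\|^2 .
\end{equation}
Our bounds involve the parameters
\[
M:=\begin{cases}1+2K/\mu&\text{under (A)},\\ 2+8KR\sqrt d/\sigma&\text{under (B)},\end{cases}
\qquad \Lambda:=\log\big(3+\sigma^{-1}+\sigma\sqrt d+\|G(0)\|\big).
\]

\begin{lemma}\label{lem:tail}
Under \textup{(A)}, $\kappa(p)\le M$ for all $p$. Under \textup{(A)} or \textup{(B)},
\[
\Prob\big(\kappa(\xi+h)>u\big)\le M/u\qquad\text{for all }h\in\R^d,\ u>0 .
\]
\end{lemma}

\begin{proof}
Suppose that, for some $t>0$,
\begin{equation}\label{eq:qg}
F_p(x)\ge F_p(x_p)+\tfrac t2\|x-x_p\|^2\qquad\text{for all }x .
\end{equation}
For $x=\prox_g(w)$, convexity gives $\frac t2\|x-x_p\|^2\le\langle G(w)-p,x-x_p\rangle$. Since
\[
w-w_p=(G(w)-p)+(x-x_p)-(\nabla f(x)-\nabla f(x_p)),
\]
we obtain $\kappa(p)\le1+2K/t$. Under (A) we may take $t=\mu$, which proves both claims. Under (B) we may assume $u\ge2$ and take $t=4K/u$, so that $1+2K/t\le u$. By Lemma \ref{lem:growth} applied to $F_h$, inequality \eqref{eq:qg} fails at $p=\xi+h$ with probability at most $8KR\sqrt d/(\sigma u)$.
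\end{proof}

\section{FISTA as a safeguard}\label{sec:fista}

We need a routine $\Solve(w,h,\eta)$ which starts from $w$ and returns a point $w'$ with
\begin{equation}\label{eq:solve}
\|G_\xi(w')-h\|\le\eta .
\end{equation}
As in \cite{Nes12}, we follow accelerated steps by plain ones. Put $p=\xi+h$. A forward-backward step for $F_p$ is $z^+=\prox_{\tau g}(z-\tau(\nabla f(z)-p))$. The step size starts at $\tau=1$ and is halved, and the step repeated, whenever
\[
f(z^+)-f(z)-\langle\nabla f(z),z^+-z\rangle>\|z^+-z\|^2/(2\tau).
\]
It is never increased inside the routine. Thus $1/(2K)\le\tau\le1$, and there are at most $\log_2(2K)$ halvings. Each step yields the \emph{candidate} $w^+:=z^++(z-z^+)/\tau-\nabla f(z)+p$. Since $w^+-z^+\in\partial g(z^+)$, we have $\prox_g(w^+)=z^+$ and
\begin{equation}\label{eq:cand}
\|G(w^+)-p\|=\|\nabla f(z^+)-\nabla f(z)+(z-z^+)/\tau\|\le3K\|z^+-z\| .
\end{equation}

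A \emph{run of length $t$} starts from $\prox_g(w)$ and makes $t$ FISTA iterations, then $t$ forward-backward steps. Among the candidates of these last steps, it returns the one with the smallest residual $\|G(\cdot)-p\|$. The routine tries $t=1,2,4,\dots$ until the residual of $w$ is at least halved, replaces $w$ by the result, and repeats this until \eqref{eq:solve} holds.

\begin{lemma}\label{lem:solve}
The routine always terminates. It makes at most
\[
CK\,\kappa(\xi+h)^{2/3}\log\big(2+\|G_\xi(w)-h\|/\eta\big)
\]
oracle calls.
\end{lemma}

\begin{proof}
Let $x=\prox_g(w)$. By \cite[Theorem 4.4]{BT}, $t$ iterations of FISTA with non-increasing accepted step sizes, all at least $1/(2K)$, leave an objective error at most $4K\|x-x_p\|^2/t^2$. Each later step lowers $F_p$ by at least $\|z^+-z\|^2/2$. So one of them has $\|z^+-z\|^2\le8K\|x-x_p\|^2/t^3$. By \eqref{eq:cand}, the run returns a residual at most $9(K/t)^{3/2}\|x-x_p\|$, which proves termination. By \eqref{eq:errors}, the residual is halved as soon as $t\ge K(18\kappa(p))^{2/3}$. Summing over the doublings of $t$ and over the halvings of the residual gives the bound.
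\end{proof}

The exponent $2/3$ is smaller than one. In view of Lemma \ref{lem:tail}, this is what makes the expected cost finite under (B).

\section{A backtracking strategy for the local linear model}\label{sec:back}

\subsection{Update rule}
Fix a deterministic non-increasing sequence $\theta_j\in(0,1/2]$ of target contraction factors, and set
\[
r_0:=1,\qquad r_j:=\theta_jr_{j-1},\qquad \eta_j:=r_{j+1}/j .
\]
Let $\pi_j$ be the law $\mathcal N(0,d\,r_j^2I)$ conditioned on $\frac12dr_j\le\|h\|\le2dr_j$. For each $j$ we draw a vector $h_j\sim\pi_j$ and a \emph{frame} $h_{j,1},\dots,h_{j,d}$. The frame is a uniformly random orthonormal basis multiplied by the length of a further sample from $\pi_j$. Its vectors are orthogonal and each has law $\pi_j$. The samples and the bases are independent of one another and of $\xi$.

The method stores a point $c$ and a matrix $B$, which stand for the model $w_{\xi+h}\approx c+Bh$. If the model is accurate, then $G_\xi(c+Bh)$ is close to $h$. This is the backtracking test.

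\begin{algorithm}[ht]
\caption{Backtracking on the local linear model}\label{alg}
\begin{algorithmic}
\State $w^0=\Solve(0,0,1)$
\For{$j\ge1$}
\State if $j\ge2$, set $y=c+Bh_j$ and evaluate $G_\xi(y)$
\If{$j\ge2$ and $\|G_\xi(y)-h_j\|\le2r_j$}
\State \textbf{accept}: $w^j=y$ and $c\gets y-B\,G_\xi(y)$
\Else
\State \textbf{backtrack}: $w^j=\Solve(w^{j-1},0,\eta_j)$ and $c\gets w^j$
\State $c_i=\Solve(w^{j-1},h_{j,i},\eta_j)$ for $i=1,\dots,d$
\State redefine $B$ by $Bh_{j,i}=c_i-c$ for $i=1,\dots,d$
\EndIf
\State $x^j=\prox_g(w^j)$ (already computed)
\EndFor
\end{algorithmic}
\end{algorithm}

An accepted iteration costs one oracle call and $O(d^2)$ arithmetic operations. In both branches, and for every realisation,
\begin{equation}\label{eq:accuracy}
\dist(0,\partial F_\xi(x^j))\le\|G_\xi(w^j)\|\le4dr_j .
\end{equation}
It therefore remains to bound the cost. Let $S_n$ be the number of backtracking steps, and $N_n$ the total number of oracle calls, up to the end of iteration $n$.

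\subsection{Errors of the linear model}
Fix $\kappa\ge1$. This number is used only in the analysis. Let $E:=\{p:\kappa(p)\le\kappa\}$, and suppose that $E\neq\emptyset$. By \eqref{eq:eb}, the map $p\mapsto w_p$ is $\kappa$-Lipschitz on $E$, and passing to the limit in \eqref{eq:eb} shows that $E$ is closed. By Kirszbraun's theorem this map has a $\kappa$-Lipschitz extension $W:\R^d\to\R^d$. Put $\delta(p):=\dist(p,E)$.

\begin{lemma}\label{lem:ext}
For all $w,p\in\R^d$,
\begin{align}
\|w-W(p)\|&\le\kappa\|G(w)-p\|+2\kappa\delta(p),\label{eq:ext1}\\
\|G(w)-p\|&\le K\big(\|w-W(p)\|+2\kappa\delta(p)\big).\label{eq:ext2}
\end{align}
\end{lemma}

\begin{proof}
Let $q\in E$ be nearest to $p$, so that $\|w_q-W(p)\|\le\kappa\delta(p)$. The two claims follow from $\|w-w_q\|\le\kappa(\|G(w)-p\|+\delta(p))$ and $\|G(w)-p\|\le K\|w-w_q\|+\delta(p)$, respectively.
\end{proof}

Set $\varrho_j:=\sqrt{d+1}\,r_j$, and let $j_0$ be the least integer $j\ge2K\kappa$ with $\varrho_j<\sigma$. Since $r_j\le2^{-j}$,
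\begin{equation}\label{eq:j0}
j_0\le C(K\kappa+\Lambda+\log d).
\end{equation}
Realise $\xi$ as $\sigma X_1$, where $X$ is a standard Brownian motion in $\R^d$ independent of the draws of the method. Let $(H_j)_{j\ge j_0}$ be the matrix martingale that Lemma \ref{lem:square} associates with $W$ and the scales $\varrho_j$. For $j\ge j_0$ define
\[
\Delta_j(h):=\|W(\xi+h)-W(\xi)-H_jh\|+2\kappa\,\delta(\xi+h),
\qquad b_j^2:=\varrho_j^{-2}\,\E_Z\,\Delta_j(\varrho_jZ)^2,
\]
where $\E_Z$ integrates only an independent vector $Z\sim\mathcal N(0,I)$. The number $b_j$ is a function of $X$. It measures the nonlinearity of the solution map at scale $\varrho_j$ around $\xi$.

\begin{lemma}\label{lem:sum}
We have
\begin{equation}\label{eq:sum}
\E\Big[\one_{\{\xi\in E\}}\sum_{j\ge j_0}b_j^2\Big]\le Cd\kappa^2 .
\end{equation}
Moreover, for $j\ge j_0$ and every $e$ with $\|e\|\le r_j$,
\begin{equation}\label{eq:shift}
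\int\Delta_j(e+h)^2\,\pi_j(dh)\le22\,d\,r_j^2\,b_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:square} bounds the contribution of the first term of $\Delta_j$ to \eqref{eq:sum}. For the second term, let $\xi\in E$. Then $\delta(\xi)=0$ and $\delta\ge0$. By the symmetry of $Z$, for any row vector $a$,
\begin{align*}
\E_Z\,\delta(\xi+\varrho Z)^2&\le\tfrac12\,\E_Z\big(\delta(\xi+\varrho Z)+\delta(\xi-\varrho Z)\big)^2\\
&\le2\,\E_Z\big(\delta(\xi+\varrho Z)-\delta(\xi)-\varrho\,aZ\big)^2 .
\end{align*}
Applying Lemma \ref{lem:square} to the $1$-Lipschitz function $\delta$ completes the proof of \eqref{eq:sum}. Inequality \eqref{eq:shift} follows from Lemma \ref{lem:density} and $\varrho_j^2\le2dr_j^2$.
\end{proof}

Inequality \eqref{eq:shift} is the reason for the random perturbation $h_j$. The solution map is nearly linear only in mean square, and the perturbation keeps the trial points from concentrating on the exceptional set.

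On the event $\{\xi\in E\}$ write $w^*=w_\xi=W(\xi)$. For any matrix $B$, any $u\in\R^d$ and any $j\ge j_0$, inequality \eqref{eq:ext2} with $p=\xi+u$ gives
\begin{equation}\label{eq:step}
\|G_\xi(w^*+Bu)-u\|\le K\big(\Delta_j(u)+\|B-H_j\|\,\|u\|\big).
\end{equation}

\begin{lemma}\label{lem:rebuild}
Let $\xi\in E$, and let $c$ and $B$ be produced by a backtracking step at an iteration $j\ge j_0$.
\begin{enumerate}
\item[(i)] We have
\[
\|B-H_j\|^2\le Y_j:=\frac8{d^2r_j^2}\sum_{i=1}^d\Delta_j(h_{j,i})^2+\frac{8\kappa^2}{j^2},
\qquad \E[Y_j\mid X]\le176\,b_j^2+\frac{8\kappa^2}{j^2}.
\]
\item[(ii)] If $\max\{b_j,\|B-H_j\|\}\le1/(36dK)$, then $B$ is invertible and $\|B^{-1}(c-w^*)\|\le r_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:solve} and \eqref{eq:ext1},
\[
\|c-w^*\|\le\kappa\eta_j,\qquad\|c_i-W(\xi+h_{j,i})\|\le\kappa\eta_j+2\kappa\delta(\xi+h_{j,i}).
\]
Since $2\eta_j\le r_j/j$, it follows that $\|(B-H_j)h_{j,i}\|\le\Delta_j(h_{j,i})+\kappa r_j/j$. The vectors $h_{j,i}$ are orthogonal and have length at least $dr_j/2$, which gives the first bound. The second is \eqref{eq:shift} with $e=0$.

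(ii) Let $\|e\|=r_j$ and $h\sim\pi_j$. Both $u=h$ and $u=e+h$ satisfy $\|u\|\le3dr_j$. For either choice, \eqref{eq:shift} shows that the mean over $h$ of the right-hand side of \eqref{eq:step} is at most
\[
K\big(\sqrt{22d}+3d\big)\frac{r_j}{36dK}\le\frac{r_j}4 .
\]
The two values of $G_\xi$ differ by at most $K\|Be\|$, and the two values of $u$ differ by $e$. Hence $r_j\le K\|Be\|+r_j/2$. So $B^{-1}$ exists and has operator norm at most $2K$. Finally, $2K\kappa\eta_j\le r_{j+1}$ because $j\ge2K\kappa$.
\end{proof}

The next result is the core of the analysis. Its bound depends on the number of iterations only through the contraction factor that is requested.

\begin{proposition}[Number of backtracking steps]\label{prop:count}
For all $n\ge1$ and $\kappa\ge1$,
\[
\E\big[\one_{\{\kappa(\xi)\le\kappa\}}S_n\big]\le C\Lambda\,d^3K^2\kappa^2\,\theta_{n+1}^{-2}.
\]
\end{proposition}

\begin{proof}
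We may assume that $E\ne\emptyset$ and, by \eqref{eq:j0}, that $n\ge j_0$. Put $\theta=\theta_{n+1}$ and $\lambda=\theta/(18dK)$. Define stopping times for the martingale by $t_0=j_0$ and
\[
t_{i+1}=\inf\{l>t_i:\|H_l-H_{t_i}\|>\lambda\}.
\]
We work on $\{\xi\in E\}$. If the pair $(c,B)$ held at the start of iteration $l$ has $B$ invertible, write $e_l=B^{-1}(c-w^*)$. Call an index $l\in[j_0,n]$ \emph{bad} if at least one of the following holds:
\begin{itemize}
\item[(a)] $\max\{b_l^2,Y_l\}>\lambda^2$;
\item[(b)] $l=t_i$ for some $i\ge1$;
\item[(c)] $e_l$ is defined, $\|e_l\|\le r_l$ and $\Delta_l(e_l+h_l)>r_{l+1}/(2K)$.
\end{itemize}
Note that $Y_l$ is defined whether or not the method backtracks at iteration $l$.

Let $j<j'$ be consecutive backtracking iterations in $[j_0,n]$. We claim that $[j,j']$ contains a bad index. Suppose that it does not, and let $B$ be the matrix built at iteration $j$. Since $\lambda\le1/(36dK)$, Lemma \ref{lem:rebuild} shows that $\|B-H_j\|\le\lambda$, that $B$ is invertible and that $\|e_{j+1}\|\le r_{j+1}$. The matrices $H_l$ with $l\in[j,j']$ all lie within $\lambda$ of the same $H_{t_i}$. Hence $\|B-H_l\|\le3\lambda$ on this interval.

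Suppose that $j<l\le j'$ and $\|e_l\|\le r_l$. The trial point is $y=w^*+Bu$ with $u=e_l+h_l$. By \eqref{eq:step}, and since (c) fails,
\[
\|u-G_\xi(y)\|\le\tfrac12r_{l+1}+9dK\lambda r_l\le r_{l+1}.
\]
Therefore $\|G_\xi(y)-h_l\|\le r_l+r_{l+1}\le2r_l$, and the trial is accepted. The new point $c$ equals $w^*+B(u-G_\xi(y))$, so $\|e_{l+1}\|\le r_{l+1}$. By induction the trial at iteration $j'$ is accepted, which is a contradiction. This proves the claim. Each index lies in at most two intervals $[j,j']$, so
\[
S_n\le j_0+2\,\#\{\text{bad indices}\}\qquad\text{on }\{\xi\in E\}.
\]

We now bound the expected number of bad indices on this event. For type (a), Markov's inequality, Lemma \ref{lem:rebuild}(i) and \eqref{eq:sum} give $Cd\kappa^2/\lambda^2$. For type (b), orthogonality of martingale increments gives
\[
\lambda^2\,\E\,\#\{i\ge1:t_i\le n\}\le\sum_{i\ge0}\E\|H_{t_{i+1}\wedge n}-H_{t_i\wedge n}\|^2\le\E\|H_n\|^2\le d\kappa^2 .
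\]
For type (c), the vector $e_l$ is determined by $X$ and the draws before iteration $l$, and $h_l$ is independent of these. By \eqref{eq:shift} and Markov's inequality, the conditional probability of (c) is at most $88dK^2b_l^2/\theta^2$. By \eqref{eq:sum}, the total is at most $Cd^2K^2\kappa^2/\theta^2$. Adding the three bounds and \eqref{eq:j0} finishes the proof.
\end{proof}

\subsection{Convergence rates}

\begin{theorem}[Convergence rates]\label{thm:upper}
Assume \textup{(A)} or \textup{(B)}, and let $\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. Let $n\ge1$ and $\theta=\theta_{n+1}$. The point $x^n$ produced by Algorithm \ref{alg} is always a $4dr_n$-solution, and
\begin{equation}\label{eq:main}
\E N_n\le n+C\Lambda dK(d^3K^2+M)\,\frac{n}{(n\theta^2)^{1/9}}\,\log\frac{dn}\theta .
\end{equation}
Under \textup{(A)} we also have
\begin{equation}\label{eq:mainA}
\E N_n\le n+C\Lambda d^4K^3M^{8/3}\,\theta^{-2}\log\frac{dn}\theta .
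\end{equation}
\end{theorem}

\begin{proof}
The accuracy is \eqref{eq:accuracy}. The trial points account for at most $n$ calls, and all other calls are made by $\Solve$.

Consider first the initialisation. Lemma \ref{lem:tail} gives $\E\,\kappa(\xi)^{5/6}\le6M^{5/6}$. Also
\[
\log(2+\|G_\xi(0)\|)\le\Lambda+\log\big(1+\|\xi\|/(\sigma\sqrt d)\big),
\]
and the fifth moment of the last term is at most $C$. By Lemma \ref{lem:solve} and H\"older's inequality, the expected cost of computing $w^0$ is at most $CKM^{2/3}\Lambda$.

Next put $h_{j,0}=0$ and $\kappa_{j,i}=\kappa(\xi+h_{j,i})$. For $j\le n$ we have
\[
\|G_\xi(w^{j-1})-h_{j,i}\|/\eta_j\le5dr_{j-1}/\eta_j\le5dn/\theta^2 .
\]
So a backtracking step at iteration $j$ costs at most $CK\log(dn/\theta)\sum_{i=0}^d\kappa_{j,i}^{2/3}$ calls. Under (A), every $\kappa_{j,i}$ is at most $M$, and Proposition \ref{prop:count} with $\kappa=M$ gives \eqref{eq:mainA}.

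In general $h_{j,i}$ is independent of $\xi$, so Lemma \ref{lem:tail} gives, for any $\kappa\ge1$,
\[
\E\big[\kappa_{j,i}^{2/3}\one_{\{\kappa_{j,i}>\kappa\}}\big]\le M\kappa^{-1/3}+\int_\kappa^\infty\tfrac23u^{-1/3}\,\frac Mu\,du=3M\kappa^{-1/3}.
\]
The expected cost of all backtracking steps is therefore at most
\begin{equation}\label{eq:cost}
CdK\log(dn/\theta)\,\big(\kappa^{2/3}\,\E S_n+nM\kappa^{-1/3}\big).
\end{equation}
If $n\theta^2<1$, take $\kappa=1$ and use $S_n\le n$. Otherwise take $\kappa=(n\theta^2)^{1/3}$ and use
\[
\E S_n\le nM/\kappa+C\Lambda d^3K^2\kappa^2\theta^{-2},
\]
which follows from Lemma \ref{lem:tail} and Proposition \ref{prop:count}. For this choice,
\[
\kappa^{8/3}\theta^{-2}=n\kappa^{-1/3}=n(n\theta^2)^{-1/9}.
\]
In both cases \eqref{eq:cost} and the cost of the initialisation are bounded by the last term of \eqref{eq:main}.
\end{proof}

Let $N(\eps)$ be the number of calls made up to the end of the first iteration $n$ with $4dr_n\le\eps$. At that moment the method holds a certified $\eps$-solution.

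\begin{corollary}\label{cor:rates}
Under the assumptions of Theorem \ref{thm:upper}, the following hold.
\begin{enumerate}
\item[(i)] If $\theta_j=\theta$ for all $j$, then for every $\eps\in(0,1)$,
\[
\E N(\eps)\le\frac{2\log(1/\eps)}{\log(1/\theta)}+P,
\]
where $P$ is a fixed polynomial in $d,K,M,\Lambda$ and $1/\theta$. The choice $\theta=1/4$ gives \eqref{eq:additive}. Almost surely the method backtracks only finitely many times.
\item[(ii)] If $\theta_j=\frac14(j+2)^{-1/2}\exp\sqrt{\log(j+2)}$, then
\[
\E N(\eps)\le(2+o(1))\frac{\log(1/\eps)}{\log\log(1/\eps)}\qquad(\eps\to0),
\]
where the $o(1)$ term depends only on $\eps,d,K,M,\Lambda$. Almost surely, the last iterate $\hat x_k$ completed within $k$ calls satisfies, as $k\to\infty$,
\[
\|\hat x_k-x_\xi\|\le k^{-(1/2-o(1))k},\qquad F_\xi(\hat x_k)-F_\xi(x_\xi)\le k^{-(1-o(1))k}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We need $n=\lceil\log(4d/\eps)/\log(1/\theta)\rceil$ iterations. The last term of \eqref{eq:main} is at most $Qn^{9/10}\le n+Q^{10}$, where $Q$ is polynomial in $d,K,M,\Lambda,1/\theta$. This proves the bound. For the last claim, let $n\to\infty$ in Proposition \ref{prop:count} and recall that $\kappa(\xi)<\infty$ almost surely.

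(ii) The sequence is non-increasing and bounded by $1/2$, because $\sqrt u-u/2$ decreases for $u\ge1$. It satisfies $\log(1/r_n)=(\frac12+o(1))n\log n$. Hence $(2+o(1))\log(1/\eps)/\log\log(1/\eps)$ iterations suffice. By \eqref{eq:main},
\[
\frac{\E(N_n-n)}n=O\Big(\log n\cdot e^{-\frac29\sqrt{\log n}}\Big).
\]
This tends to zero, which proves the first claim. It is also summable along $n=2^i$. Every iteration makes at least one call, so $N_n-n$ is non-negative and non-decreasing. Thus $N_n/n\to1$ almost surely. The remaining bounds follow from \eqref{eq:accuracy} and \eqref{eq:errors}.
\end{proof}

\subsection*{Remark (Correlated noise)}
A Gaussian vector with covariance at least $\sigma^2I$ is the sum of an $\mathcal N(0,\sigma^2I)$ vector and an independent one. We may condition on the latter and absorb it into $f$. The results above then hold with $\Lambda$ replaced by its mean.

\section{Optimality of the rate}\label{sec:lower}

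In this section $g=0$. Methods may be randomised and may be told $\xi$. The oracle may return any information determined by the restriction of $f$ to an arbitrarily small neighbourhood of the query point. This includes the value, the gradient and, where it exists, the Hessian.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $d\ge1$, $0<\mu<L$, $\sigma>0$ and $\nu>0$. There is a sequence $q_k\to0$ with the following property. For every method that returns a point $\hat x$ after at most $k$ calls, there is a $\mu$-strongly convex $f$, with $L$-Lipschitz gradient and $\nabla f(0)=0$, such that
\[
\Prob\big(\|\nabla f(\hat x)-\xi\|\le k^{-(1/2+\nu)k}\big)\le q_k .
\]
Consequently, in the worst case over such $f$, a method that returns an $\eps$-solution needs at least $(2-o(1))\log(1/\eps)/\log\log(1/\eps)$ calls in expectation.
\end{theorem}

On this class $G(0)=0$, so Corollary \ref{cor:rates}(ii) holds uniformly and the two bounds match. The proof hides an independent random number at each of $n\approx k$ scales. Each number can be of size almost $n^{-1/2}$, because their effects on the curvature add up like a random walk. A query typically uncovers only one of them.

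\begin{proof}
It suffices to treat $d=1$, since we may add $\frac\mu2\sum_{i\ge2}x_i^2$. We construct a random $f$ independent of $\xi$. Averaging over $f$ then gives a fixed function with the stated property. Let $k$ be large and set
\[
n=\lceil(1+\nu)(k+1)\rceil,\quad\omega=\frac1{\sqrt n\log n},\quad m=4\lceil\sqrt n\log^3n\rceil,\quad\ell_j=\sigma m^{1-j}.
\]

\emph{Construction.} A \emph{cell of level $j$} is an interval $[i\ell_j,(i+1)\ell_j]$ with $i\in\mathbb Z$. Each cell $I$ of level $1\le j\le n$ receives an independent amplitude $a_I$, uniform on $[-\omega,\omega]$. Let $\chi$ be the $1$-periodic function equal to $1,-1,-1,1$ on the four quarters of $[0,1)$, and let $\psi(t)=\int_0^t\chi$. Both $\chi$ and $\psi$ have mean zero over a period. Put $s_0=0$ and, inside a cell $I$ of level $j$,
\[
s_j(p)=s_{j-1}(p)+a_I\big(1-s_{j-1}(p)^2\big)\chi(p/\ell_j).
\]
Since $4$ divides $m$, the function $s_{j-1}$ is constant inside $I$. Since $\omega\le1/2$ and
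\[
1\pm s_j=(1\pm s_{j-1})\big(1\pm a_I\chi\,(1\mp s_{j-1})\big),
\]
we have $|s_j|\le1$.

Let $\alpha=\frac12(\frac1\mu+\frac1L)$ and $\beta=\frac12(\frac1\mu-\frac1L)$. Define $\varphi_j\in C^1(\R)$ by integrating $\varphi_j''=\alpha+\beta s_j$ with $\varphi_j(0)=\varphi_j'(0)=0$. Then $\varphi_j-\varphi_{j-1}$ and its derivative vanish at the endpoints of all cells of level $j$. Inside such a cell $I$,
\begin{equation}\label{eq:bump}
\varphi_j'(p)-\varphi_{j-1}'(p)=\beta a_I\ell_j\big(1-s_{j-1}(p)^2\big)\psi(p/\ell_j).
\end{equation}
Let $\varphi=\varphi_n$ and let $f$ be its convex conjugate. As $1/L\le\varphi''\le1/\mu$ almost everywhere, $f$ belongs to the required class, and $f'$ is the inverse of $\varphi'$.

\emph{What a query reveals.} Almost surely, for each $j\le n+1$, the point $\xi$ is interior to one cell $I_j$ of level $j$. Write $a_j=a_{I_j}$ for $j\le n$, and
\[
J_j:=\varphi'(I_j)=\varphi'_{j-1}(I_j).
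\]
These closed intervals are nested. Let $\mathcal G_j$ be the $\sigma$-algebra generated by $\xi$, the randomness of the method, the amplitudes of all cells not containing $\xi$, and $a_1,\dots,a_j$. Given $\mathcal G_{j-1}$, the amplitude $a_j$ is uniform on $[-\omega,\omega]$.

The interval $J_j$ and the restriction of $\varphi$ to $\R\setminus I_j$ are $\mathcal G_{j-1}$-measurable. So is the restriction of $f$ to $\R\setminus J_j$, because $f(\varphi'(p))=p\varphi'(p)-\varphi(p)$. Write $z_1,\dots,z_k$ for the queries and $z_{k+1}=\hat x$. Let $k_j$ be the first index with $z_{k_j}\in J_j$, or $k_j=\infty$ if there is none. All earlier queries lie outside $J_j$. Hence $k_j$ and $z_{k_j}$ are $\mathcal G_{j-1}$-measurable.

\emph{Skipping a level is unlikely.} Say that level $j\le n$ is \emph{skipped} if $k_{j+1}=k_j<\infty$. In that case $z_{k_j}\in\varphi_j'(I_{j+1})$, and so
\begin{equation}\label{eq:skip}
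|z_{k_j}-\varphi_j'(\xi)|\le\ell_j/(m\mu).
\end{equation}
Consider the $\mathcal G_{j-1}$-measurable event on which $s_{j-1}(\xi)^2\le1/2$ and $|\psi(\xi/\ell_j)|\ge1/\log n$. On this event, \eqref{eq:bump} and \eqref{eq:skip} confine $a_j$ to a $\mathcal G_{j-1}$-measurable interval of length at most $4\log n/(m\mu\beta)$. This has conditional probability at most $1/(2\mu\beta\log n)$.

The event itself rarely fails. The sequence $s_j(\xi)$ is a martingale with increments bounded by $\omega$, so $\Prob(s_{j-1}(\xi)^2>1/2)\le2n\omega^2$. The Gaussian density is unimodal and $\ell_j\le\sigma$, so the fractional part of $\xi/\ell_j$ has density at most $2$. The set $\{t\in[0,1]:|\psi(t)|<u\}$ has measure at most $4u$. Altogether, each level is skipped with probability at most
\[
q:=\frac1{2\mu\beta\log n}+\frac2{\log^2n}+\frac8{\log n}.
\]

\emph{Conclusion.} If $\hat x\in J_{n+1}$, then $1\le k_1\le\dots\le k_{n+1}\le k+1$, so at least $n-k$ levels are skipped. By Markov's inequality this has probability at most $nq/(n-k)\le(1+1/\nu)q$. Moreover, except with probability $4/n$, the point $\xi$ is at distance at least $\ell_{n+1}/n$ from the endpoints of $I_{n+1}$. Outside these two exceptional events we have $f'(\hat x)\notin I_{n+1}$ and
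\[
|f'(\hat x)-\xi|\ge\sigma m^{-n}/n=k^{-((1+\nu)/2+o(1))k}>k^{-(1/2+\nu)k}
\]
for large $k$. This proves the first statement with $q_k=(1+1/\nu)q+4/n$.

For the second statement, fix $a<2$ and choose $\nu$ with $(\frac12+\nu)a<1$. Stop the method after $k=\lfloor a\log(1/\eps)/\log\log(1/\eps)\rfloor$ calls. For small $\eps$ we have $\eps\le k^{-(1/2+\nu)k}$. So, for some $f$, the method has finished by then with probability at most $q_k$. Its expected cost is at least $(1-q_k)k$, and we let $a\uparrow2$.
\end{proof}

\section{Examples}\label{sec:examples}

In the following models the tilt is the noise already present in the data, so nothing is added to the problem.

\subsection{TV-Huber denoising}
Let $u^0=\bar u+\xi$ be a noisy image, and let $\mathcal H_\gamma$ be the Huber total variation with parameter $\gamma$. The primal denoising objective $\alpha\mathcal H_\gamma(u)+\frac12\|u-u^0\|^2$ of \cite{CC} differs by a constant from $F_\xi$, where
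\[
f(u)=\alpha\mathcal H_\gamma(u)+\tfrac12\|u-\bar u\|^2,\qquad g=0 .
\]
Assumption (A) holds with $\mu=1$ and $L=1+8\alpha/\gamma$. Corollary \ref{cor:rates} applies to every clean image $\bar u$, and $\sigma$ enters only through $\Lambda$. The same is true for any convex regulariser with Lipschitz gradient.

\subsection{The elastic net}
Consider $\frac12\|Au-y\|^2+\lambda_1\|u\|_1+\frac{\lambda_2}2\|u\|^2$, where $A$ is injective and $y$ contains noise $\mathcal N(0,s^2I)$. The tilt has covariance $s^2A^*A$. The remark on correlated noise applies with $\mu=\lambda_2>0$ and $\sigma=s\,\sigma_{\min}(A)$. Thus the smallest singular value of $A$ enters the bounds only through its logarithm.

\subsection{Two-phase segmentation}
For grey levels $c_1\ne c_2$, minimise
\[
\alpha\mathcal H_\gamma(u)+\sum_i\big((u^0_i-c_1)^2-(u^0_i-c_2)^2\big)u_i
\]
over $[0,1]^d$. The coefficients of the sum are affine in $u^0$, so Gaussian noise in the image is a Gaussian tilt. The objective is not strongly convex, but (B) holds with $R=\sqrt d/2$.

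\section{Conclusions and outlook}\label{sec:concl}

For composite convex problems in $\R^d$ that are strongly convex or have bounded domain, a Gaussian tilt makes superlinear convergence possible with explicit bounds. The sharp rate for the objective error is $k^{-(1+o(1))k}$, with the lower bound attained in the strongly convex class. As in \cite{CC}, the cost is controlled by a sum of local quantities and not by their maximum. Here these quantities are the squared errors of local linear models, and the noise keeps their sum bounded.

We have not optimised the additive term, and its true order is open. It would be interesting to know whether it can be made logarithmic in the conditioning, and whether rank-one updates can replace the full rebuilding of $B$. Noise confined to a subspace, as in the dual denoising problem, and the Poisson model of \cite{CC} are not covered by our analysis.

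\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:growth}
Let $F$ be proper and l.s.c., with domain in a ball of radius $R$. For $t>0$, let $\Omega$ be the set of $p$ for which \eqref{eq:qg} holds at some point $x_p$. Then $\Prob(\xi\notin\Omega)\le2tR\sqrt d/\sigma$.
\end{lemma}

\begin{proof}
We may centre the ball at the origin and assume $tR\le\sigma$. Adding two instances of \eqref{eq:qg} gives
\[
\langle p-p',x_p-x_{p'}\rangle\ge t\|x_p-x_{p'}\|^2\qquad(p,p'\in\Omega).
\]
Hence $p\mapsto x_p$ is Lipschitz on $\Omega$, and $\Omega$ is closed by lower semicontinuity. The same inequality shows that $\Pi(p):=p-tx_p$ is $1$-Lipschitz on $\Omega$.

The map $\Pi$ is onto. Indeed, given $q$, let $x$ minimise $F-\frac t2\|\cdot\|^2-\langle q,\cdot\rangle$. Expanding the square shows that \eqref{eq:qg} holds for $p=q+tx$ with $x_p=x$.

A $1$-Lipschitz map does not increase Lebesgue measure. Applying this to superlevel sets gives $\int_{\R^d}\phi\le\int_\Omega\phi\circ\Pi$ for every continuous $\phi\ge0$. Take
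\[
\phi(q)=(2\pi\sigma^2)^{-d/2}\exp\big(-(\|q\|+tR)^2/(2\sigma^2)\big).
\]
Since $\|p\|\le\|\Pi(p)\|+tR$, the function $\phi\circ\Pi$ is at most the density of $\xi$. Therefore
\[
\Prob(\xi\in\Omega)\ge\E\exp\Big(-\frac{tR\|\xi\|}{\sigma^2}-\frac{t^2R^2}{2\sigma^2}\Big)\ge1-\frac{tR\sqrt d}\sigma-\frac{t^2R^2}{2\sigma^2}\ge1-\frac{2tR\sqrt d}\sigma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:square}
Let $U:\R^d\to\R^{d'}$ be $\kappa$-Lipschitz. Let $\xi=\sigma X_1$, where $X$ is a standard Brownian motion with filtration $(\mathcal F_t)$. Let $(\varrho_j)_{j\ge j_0}$ be deterministic, with $0<\varrho_j<\sigma$ and $\varrho_{j+1}\le\varrho_j/2$. Then
\[
H_j:=\E\big[DU(\xi)\mid\mathcal F_{t_j}\big],\qquad t_j:=\sqrt{1-\varrho_j^2/\sigma^2},
\]
is a martingale with $\|H_j\|^2\le d\kappa^2$. For an independent $Z\sim\mathcal N(0,I)$,
\[
\sum_{j\ge j_0}\varrho_j^{-2}\,\E\|U(\xi+\varrho_jZ)-U(\xi)-\varrho_jH_jZ\|^2\le24\,d\kappa^2 .
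\]
\end{lemma}

\begin{proof}
The first claim holds because $t_j$ increases and $\|DU\|^2\le d\kappa^2$ almost everywhere. For the second, rescale so that $\sigma=1$. Let $U=\sum_{n\ge0}U_n$ be the Hermite expansion of $U$, grouped by degree. Then $DU_n$ is a Hermite component of degree $n-1$, and
\[
A_n:=\E\|DU_n(\xi)\|^2=n\,\E\|U_n(\xi)\|^2,\qquad\sum_{n\ge1}A_n\le d\kappa^2 .
\]
We use Mehler's formula: if $V$ and $V'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\E[\Phi(V')\mid V]=\rho^n\Phi(V)$ for every Hermite component $\Phi$ of degree $n$.

Fix $j$, drop the index, and put $v=\varrho^2=1-t^2$, $\xi'=t\xi+\varrho Z$ and $V=X_t/\sqrt t$. The correlations of the pairs $(\xi,\xi')$, $(V,\xi)$ and $(V,\xi')$ are $t$, $t^{1/2}$ and $t^{3/2}$. Hence $H=\sum_nt^{(n-1)/2}DU_n(V)$, and
\[
\E\|U(\xi')-U(\xi)\|^2=\sum_{n\ge1}\frac{2(1-t^n)}nA_n,\qquad\E\|HZ\|^2=\sum_{n\ge1}t^{n-1}A_n .
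\]
Gaussian integration by parts in $Z$ gives
\[
\E\langle U(\xi')-U(\xi),\varrho HZ\rangle=v\,\E\langle DU(\xi'),H\rangle=v\sum_{n\ge1}t^{2n-2}A_n .
\]
Expanding the square, we find
\[
v^{-1}\E\|U(\xi')-U(\xi)-\varrho HZ\|^2=\sum_{n\ge1}m_nA_n,\qquad m_n:=\frac{2(1-t^n)}{nv}-2t^{2n-2}+t^{n-1}.
\]
The first term of $m_n$ is at most $2/(1+t)\le1+v$, and $t^{2n-2}\ge1-(n-1)v$. So $m_n\le2nv$. Also $nt^{n-1}\le1/(1-t)\le2/v$, so $m_n\le4/(nv)$. The values of $v$ decrease by a factor of at least $4$ from one index $j$ to the next. For each $n$, the sum of $m_n$ over $j$ is therefore at most $4\cdot\frac83=\frac{32}3$.

Finally, $\|U(\xi+\varrho Z)-U(\xi')\|\le\kappa(1-t)\|\xi\|\le\kappa v\|\xi\|$. The mean square of this quantity, divided by $v$ and summed over $j$, is at most $\frac43d\kappa^2$. The total is at most $2(\frac{32}3+\frac43)d\kappa^2=24d\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:density}
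If $\|e\|\le r_j$ and $h\sim\pi_j$, the law of $e+h$ has density at most $11$ with respect to $\mathcal N(0,(d+1)r_j^2I)$.
\end{lemma}

\begin{proof}
Completing the square shows that the density of $\mathcal N(e,dr_j^2I)$ with respect to $\mathcal N(0,(d+1)r_j^2I)$ is at most
\[
(1+1/d)^{d/2}\exp\big(\|e\|^2/(2r_j^2)\big)\le\exp(1).
\]
The conditioning event has probability $\Prob(d/4\le\|Z\|^2\le4d)$, which is at least $1/4$. Indeed, for $d=1$ it exceeds $0.57$. For $d\ge2$, Chernoff's bounds show that the complement has probability at most
\[
\big(\tfrac14\exp(3/4)\big)^{d/2}+\big(4\exp(-3)\big)^{d/2}<0.73 .
\]
The claim follows since $4\exp(1)<11$.
\end{proof}

\end{document}
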